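\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\U}{\mathcal U}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\clco}{\overline{\operatorname{co}}\,}

\title{On an elementary approach to robust split feasibility problems:\\
a short proof of solvability and global error bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Uderzo gives a condition on the data of a split feasibility
problem with an uncertain matrix under which robust solutions exist and a
global error bound holds. This note provides a short proof of that theorem,
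with the same constant. Neither a variational principle nor any rule of
subdifferential calculus is used. The only tools are compactness, the
Cauchy--Schwarz inequality and the projection onto a closed convex set.
The argument needs no topology on the set of scenarios and no convexity of
the uncertainty set. It also shows that the condition is necessary and that
the constant is the best possible.
\end{abstract}

\section{Introduction}

Let $C\subseteq\R^n$ and $Q\subseteq\R^m$ be closed convex sets and let $A$
be a real $m\times n$ matrix. The split feasibility problem of Censor and
Elfving \cite{CE} asks for a point of $C$ that $A$ maps into $Q$. Suppose
that $A$ is only known to lie in an uncertainty set
$\U=\{A_\omega:\omega\in\Omega\}$, indexed by a set $\Omega$ of scenarios.
The worst-case viewpoint of robust optimization (see \cite{BEN}) then leads
to the problem
\[
  \text{find } x\in C \quad\text{such that}\quad A_\omega x\in Q,
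  \quad\forall\omega\in\Omega. \tag{RSFP}
\]
Its solution set will be denoted by $S$. Two basic questions are whether $S$
is nonempty, and whether the distance from an arbitrary point to $S$ is at
most a fixed multiple of the constraint violation at that point. An estimate
of this kind is called a global error bound.

Both questions were answered by Uderzo \cite[Theorem 1]{U1}, under the
condition that a constant $\tau_\U$, built from projections and normal cones,
is positive. (Numbering and comments here refer to the preprint version of
\cite{U1}.) His proof has three parts. First, a residual function $\nu$ is
shown to be finite and convex. Second, its subdifferential $\partial\nu$ is
computed on three separate regions, by means of the sum rule, the chain rule,
the Ioffe--Tikhomirov rule for suprema and the formula for the
subdifferential of a distance function. Third, a general error bound theorem,
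which rests on Ekeland's variational principle, is applied through the dual
expression of the strong slope. For that general theory see \cite{AC,CK,I}.
Earlier work on set-valued inclusions by convex analysis is in \cite{U0}, and
slopes and subdifferential calculus also underlie the later study \cite{U2}
of parameterized problems. No other proof of the theorem is known to the
present author.

The purpose of this note is to prove the theorem without this apparatus.
That Ekeland's principle can be traded for compactness in $\R^n$ is well
known, but this alone leaves the computation of $\partial\nu$ in place. The
observation made here is that the worst-case matrices and the normal vectors
entering $\tau_\U$ are described, on all three regions at once, by a single
inequality, which passes to limits. With it, one checks directly that a
minimizer of $\nu$ over the ball with center $x$ and radius $\nu(x)/\tau_\U$
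solves (RSFP). The classical ideas involved are credited in
Remark~\ref{rem:credit}.

Section~\ref{sec:prel} fixes the setting and proves the only lemma needed.
Section~\ref{sec:main} contains the theorem and its proof, followed by
comments, a converse and an example. Section~\ref{sec:concl} concludes.

The notation is as follows. The Euclidean inner product and norm are
$\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The closed ball with center $x$
and radius $r$ is $\mathrm B[x,r]$, and $\B$ is the closed unit ball of the
space at hand. For a set $D$, $\clco D$ is its closed convex hull and
$\dist(y;D)=\inf_{p\in D}\|y-p\|$. The transpose of $A$ is $A^\top$. By
convention, $\inf\varnothing=+\infty$ and $(+\infty)^{-1}=0$.

\section{Preliminaries}\label{sec:prel}

\subsection{Standing assumptions}

The following is assumed from now on:
\begin{itemize}
\item[$(h_0)$] $C\subseteq\R^n$ and $Q\subseteq\R^m$ are nonempty, closed and
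convex;
\item[$(h_1)$] $\U=\{A_\omega:\omega\in\Omega\}$ is a nonempty compact set of
real $m\times n$ matrices.
\end{itemize}
In \cite[Theorem 1]{U1} it is further required that $\U$ be convex and that
$\Omega$ be a compact Hausdorff space. Neither is needed below.

\subsection{Tools from convex analysis}

Let $D$ be a nonempty closed convex subset of a Euclidean space. Every point
$y$ has a unique nearest point $\Pi_D(y)$ in $D$, and
\begin{equation}\label{eq:proj}
  \langle y-\Pi_D(y),\,p-\Pi_D(y)\rangle\le 0,\quad\forall p\in D
\end{equation}
(see \cite[Section A.3.1]{HL}). This is the only result of convex analysis
that will be used. For $y\in D$, let
$\mathrm N(y;D)=\{v:\langle v,p-y\rangle\le0,\ \forall p\in D\}$ be the normal
cone. To treat points inside and outside $D$ together, define
\begin{equation}\label{eq:E}
  E_D(y)=
  \begin{cases}
    \mathrm N(y;D)\cap\B & \text{if } y\in D,\\[4pt]
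    \left\{\dfrac{y-\Pi_D(y)}{\dist(y;D)}\right\} & \text{if } y\notin D.
  \end{cases}
\end{equation}
In either case $E_D(y)$ is a nonempty compact convex subset of $\B$.

\subsection{The residual function and its active triples}

The residual function of \cite{U1} is
\begin{equation}\label{eq:nu}
  \nu(x)=\max_{A\in\U}\dist(Ax;Q)+\dist(x;C).
\end{equation}
The maximum is attained by $(h_1)$, so the set of worst scenarios
\[
  \Omega_x=\{\omega\in\Omega:\ \dist(A_\omega x;Q)+\dist(x;C)=\nu(x)\}
\]
is nonempty. The function $\nu$ is nonnegative, and it is lower
semicontinuous as a supremum of continuous functions. Since $C$ and $Q$ are
closed, $\nu$ vanishes exactly on $S$.

Call a triple $(A,u,w)$ \emph{active at} $z\in\R^n$ if
\[
  A=A_\omega\ \text{ for some }\omega\in\Omega_z,\qquad
  u\in E_Q(Az),\qquad w\in E_C(z).
\]
Active triples exist at every point, and they all lie in the compact set
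$\U\times\B\times\B$.

\begin{lemma}\label{lem}
A triple $(A,u,w)\in\U\times\B\times\B$ is active at $z$ if and only if
\begin{equation}\label{eq:act}
  \nu(z)\le\langle u,Az-q\rangle+\langle w,z-c\rangle,
  \quad\forall q\in Q,\ \forall c\in C.
\end{equation}
In that case,
\begin{equation}\label{eq:min}
  \nu(z)+\langle A^\top u+w,\,x-z\rangle\le\nu(x),\quad\forall x\in\R^n.
\end{equation}
\end{lemma}

\begin{proof}
If $v\in E_D(y)$, then $\dist(y;D)\le\langle v,y-p\rangle$ for all $p\in D$.
For $y\in D$ this is the definition of the normal cone. For $y\notin D$ it
follows from \eqref{eq:proj}, because
$\langle v,y-p\rangle=\dist(y;D)-\langle v,p-\Pi_D(y)\rangle$. Adding these
inequalities for $Q$ and $C$ shows that an active triple satisfies
\eqref{eq:act}.

Conversely, assume \eqref{eq:act}. Given $x$, choose $q=\Pi_Q(Ax)$ and
$c=\Pi_C(x)$, and add $\langle A^\top u+w,x-z\rangle$ to both sides. By the
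Cauchy--Schwarz inequality,
\begin{align*}
  \nu(z)+\langle A^\top u+w,x-z\rangle
  &\le\langle u,Ax-\Pi_Q(Ax)\rangle+\langle w,x-\Pi_C(x)\rangle\\
  &\le\dist(Ax;Q)+\dist(x;C)\ \le\ \nu(x).
\end{align*}
This proves \eqref{eq:min}. For $x=z$ the two ends coincide, so equality holds
throughout. Hence $A=A_\omega$ with $\omega\in\Omega_z$, and
\[
  \langle u,Az-\Pi_Q(Az)\rangle=\dist(Az;Q),\qquad
  \langle w,z-\Pi_C(z)\rangle=\dist(z;C).
\]
If $Az\notin Q$, the first equality and $\|u\|\le1$ force $u$ to be the unit
vector in \eqref{eq:E}. If $Az\in Q$, then $\nu(z)=\dist(z;C)$, and
\eqref{eq:act} with $c=\Pi_C(z)$ reads $0\le\langle u,Az-q\rangle$ for all
$q\in Q$. In both cases $u\in E_Q(Az)$. Exchanging the roles of $(u,Az,Q)$ and
$(w,z,C)$ gives $w\in E_C(z)$.
\end{proof}

\section{A condition for solvability and error bounds}\label{sec:main}

For $x\in\R^n$, put
\[
  G(x)=\Bigl[\clco\bigcup_{\omega\in\Omega_x}
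       A_\omega^\top E_Q(A_\omega x)\Bigr]+E_C(x).
\]
This set is compact and convex, being the sum of two such sets, and it
contains $A^\top u+w$ for every triple $(A,u,w)$ active at $x$. Define
\begin{equation}\label{eq:tau}
  \tau_\U=\inf\{\|v\|:\ v\in G(x),\ \nu(x)>0\}.
\end{equation}
This is exactly the constant $\min\{\tau_1,\tau_2,\tau_3\}$ of \cite{U1}.
Indeed, writing $\U x=\{Ax:A\in\U\}$, the points with $\nu(x)>0$ fall into
the three regions
\[
  R_1=\{x\notin C:\U x\not\subseteq Q\},\quad
  R_2=\{x\notin C:\U x\subseteq Q\},\quad
  R_3=\{x\in C:\U x\not\subseteq Q\}.
\]
On $R_2$ one has $\Omega_x=\Omega$, while on $R_1\cup R_3$ one has
$A_\omega x\notin Q$ for every $\omega\in\Omega_x$. Restricting the infimum
\eqref{eq:tau} to $x\in R_i$ and writing out \eqref{eq:E} gives the formula
that defines $\tau_i$ in \cite{U1}. The regions play no further role.

\begin{theorem}[Uderzo]\label{thm}
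Under $(h_0)$ and $(h_1)$, if $\tau_\U>0$, then $S\ne\varnothing$ and
\[
  \dist(x;S)\le\tau_\U^{-1}\nu(x),\quad\forall x\in\R^n.
\]
\end{theorem}

\begin{proof}
Fix $x\in\R^n$, put $r=\tau_\U^{-1}\nu(x)$, and let $z$ minimize the lower
semicontinuous function $\nu$ over $\mathrm B[x,r]$. Both assertions follow
if $\nu(z)=0$, so suppose that $\nu(z)>0$.

The point $p=\Pi_{G(z)}(0)$ then satisfies $\|p\|\ge\tau_\U>0$. With
$d=p/\|p\|$, inequality \eqref{eq:proj} gives
\begin{equation}\label{eq:d}
  \langle v,d\rangle\ge\|p\|\ge\tau_\U,\quad\forall v\in G(z).
\end{equation}
Put $y=x-rd$ and $z_k=z+(y-z)/k$ for $k=1,2,\dots$. These points lie in
$\mathrm B[x,r]$, so $\nu(z)\le\nu(z_k)$. Choose a triple $(A_k,u_k,w_k)$
active at $z_k$. By Lemma~\ref{lem} at $z_k$,
\begin{gather*}
  \nu(z)\le\langle u_k,A_kz_k-q\rangle+\langle w_k,z_k-c\rangle,
     \quad\forall q\in Q,\ \forall c\in C,\\
  \langle A_k^\top u_k+w_k,\,y-z\rangle\ge k\,[\nu(z_k)-\nu(z)]\ge0.
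\end{gather*}
A subsequence of these triples converges to some
$(A,u,w)\in\U\times\B\times\B$; let $v=A^\top u+w$. In the limit, the first
line becomes \eqref{eq:act}, so $(A,u,w)$ is active at $z$ and $v\in G(z)$.
The second line gives $\langle v,y-z\rangle\ge0$. Since $x-z=(y-z)+rd$,
inequalities \eqref{eq:min} and \eqref{eq:d} yield
\[
  \nu(x)\ \ge\ \nu(z)+\langle v,y-z\rangle+r\langle v,d\rangle
  \ \ge\ \nu(z)+r\tau_\U\ =\ \nu(z)+\nu(x).
\]
This contradicts $\nu(z)>0$.
\end{proof}

\begin{remark}\label{rem:credit}
The ingredients have the following antecedents. Inequality \eqref{eq:act}
expresses attainment in a representation of $\nu$ by support functions, of
the kind given in \cite[Proposition 3]{U1}. Taking a limit of maximizers
along a segment is the device behind Danskin's theorem \cite{D}. That a lower
bound on gradients forces a proportional decrease over a ball is the
classical decrease principle, which is related to the mean value inequalities
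of Clarke and Ledyaev \cite{CL}. For minimizers of a convex function over a
ball, the corresponding subgradient estimate also appears in the analysis of
ball-proximal methods (see \cite{RL}). None of these results has been
invoked.
\end{remark}

\begin{remark}
The calculus rules serve in \cite{U1} to show that \emph{every} subgradient of
$\nu$ at $z$ lies in $G(z)$. The above proof never establishes this
inclusion, since it only has to produce \emph{one} active triple, adapted to
the direction $y-z$. Moreover, limits are taken in $\U$ rather than in
$\Omega$, so the way in which $A_\omega$ depends on $\omega$ is immaterial.
\end{remark}

The rest of this section is not needed for Theorem~\ref{thm}. It records that
Lemma~\ref{lem} also gives the converse, in agreement with the known
characterization of error bounds for convex functions (see \cite{AC} and
\cite[Theorem 7.2]{I}).

\begin{proposition}\label{pro}
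Under $(h_0)$ and $(h_1)$, let $\kappa\in(0,+\infty)$ be such that
$\dist(x;S)\le\kappa\nu(x)$ for all $x\in\R^n$. Then $\tau_\U\ge1/\kappa$.
\end{proposition}

\begin{proof}
The hypothesis implies $S\ne\varnothing$. Let $\nu(z)>0$ and $s\in S$. By
\eqref{eq:min} with $x=s$, every triple active at $z$ satisfies
$\nu(z)\le\langle A^\top u+w,z-s\rangle$. For fixed $w\in E_C(z)$, this
inequality extends to the closed convex hull of the vectors $A^\top u$. Hence
$\nu(z)\le\|v\|\,\|z-s\|$ for every $v\in G(z)$. Taking the infimum over
$s\in S$ gives $\nu(z)\le\|v\|\dist(z;S)\le\kappa\|v\|\nu(z)$, so
$\|v\|\ge1/\kappa$.
\end{proof}

In \cite[Example 4]{U1}, an instance is proposed in which a global error
bound would hold although $\tau_\U=0$. As this would contradict
Proposition~\ref{pro}, the constant is recomputed below.

\begin{example}
Let $C=[0,+\infty)$, $Q=\R\times(-\infty,0]$ and $A_\omega=(1,\omega)^\top$
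for $\omega\in[0,1]$. Then $S=\{0\}$ and $\nu(x)=|x|$.

For $x>0$, one has $\Omega_x=\{1\}$, $E_Q(A_1x)=\{(0,1)^\top\}$ and
$E_C(x)=\{0\}$, so $G(x)=\{1\}$. For $x<0$, one has $\Omega_x=[0,1]$ and
$E_C(x)=\{-1\}$. Moreover $E_Q(A_\omega x)=\{0\}$ if $\omega>0$, whereas
$E_Q(A_0x)=\{0\}\times[0,1]$ is mapped to $\{0\}$ by $A_0^\top$. Hence
$G(x)=\{-1\}$.

Thus $\tau_\U=1$, and the estimate of Theorem~\ref{thm} holds with equality.
The value $0$ found in \cite{U1} comes from taking $\mathrm N(A_0x;Q)$ to be
$\R\times[0,+\infty)$ instead of $\{0\}\times[0,+\infty)$.
\end{example}

\section{Conclusions}\label{sec:concl}

Uderzo's theorem on robust split feasibility problems follows from one
inequality describing the active triples and one minimization over a ball.
Compactness is the only property of the uncertainty set that is needed. Under
$(h_0)$ and $(h_1)$, a global error bound with the residual $\nu$ holds if
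and only if $\tau_\U>0$, and the constant $\tau_\U^{-1}$ cannot be lowered.
The argument uses the compactness of Euclidean balls, so it does not replace
the variational methods needed in Banach space settings such as that of
\cite{U2}.

\end{document}
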